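# Agnostic learning without the iterated logarithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the optimal time-uniform rate of agnostic learning. Known excess risk bounds that hold at all sample sizes $t$ at once exceed their fixed-time counterparts by a term of order $\sqrt{\log\log t/t}$. We show that this term can be removed. For a class of VC dimension $d$, with probability $1-\delta$, every empirical risk minimizer has excess risk $O(\sqrt{(d+\log(1/\delta))/t})$ simultaneously for all $t\ge1$. This matches the lower bound for a single $t$. More generally, the Rademacher bound on the excess risk is time-uniform, up to a universal constant, for every class of bounded losses. So are the small-loss bound for VC classes and the PAC-Bayes oracle inequality. For Donsker classes, the excess risk is $o(t^{-1/2})$ almost surely. Our proofs combine Ville's inequality for reverse submartingales with a packing argument, which shows that a fixed distribution can be difficult at only a few levels of accuracy. We also show that the phenomenon is specific to slow rates: under a Tsybakov noise condition with any positive exponent, no learner avoids the iterated logarithm.

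## 1 Introduction

Statistical learning theory bounds the amount by which the risk of a learned predictor exceeds the best risk in a class. For binary classification with VC dimension $d$, the answer at a fixed sample size $t$ is classical. With probability $1-\delta$, empirical risk minimization (ERM) has excess risk of order
$$\sqrt{\frac{d+\log(1/\delta)}{t}},\tag{1}$$
and no learner does better in the worst case (Talagrand, 1994; Anthony and Bartlett, 1999).

A learner that is retrained as data arrive needs more than (1). The decision to stop and deploy may depend on the data, so the guarantee should hold for all $t$ on a single event. Such *time-uniform* guarantees go back to Darling and Robbins (1967). They are now available for means (Howard et al., 2021), M-estimators (Schreuder et al., 2020), suprema of empirical processes (Manole and Ramdas, 2023), and PAC-Bayes posteriors (Chugg et al., 2023). For VC classes, the resulting rate is
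$$\sqrt{\frac{d+\log(1/\delta)+\log\log t}{t}}.\tag{2}$$

Is the optimal time-uniform rate (1) or (2)? To our knowledge this has not been determined, and there are good reasons to expect (2). The generalization gap of even one predictor obeys the law of the iterated logarithm (LIL), so no bound that passes through this gap can avoid the extra term. The term is also unavoidable in sequential testing (Farrell, 1964) and in time-uniform parameter estimation (Duchi and Haque, 2024).

In this work we prove that the answer is (1), and that ERM attains it without modification.

The argument has three steps. First, we group predictors into shells according to their excess risk. A reverse submartingale controls the last time at which a given shell can mislead the learner. Second, we compare each predictor with the *nearest* predictor that is substantially better. A shell is then likely to mislead only if one of its members is far from all better predictors. Third, such members, taken from different shells, are far from one another. Difficult shells therefore form a packing of the class. The cost of a union bound over this packing is of the same order as the complexity term already present in the fixed-time bound.

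### 1.1 Setting

Let $Z_1,Z_2,\dots$ be i.i.d. with law $P$ on a space $\mathcal Z$, and let $P_t$ be the empirical measure of the first $t$ observations. We identify a predictor with its loss function and consider a nonempty class $\mathcal F$ of measurable functions $f:\mathcal Z\to[0,1]$. The excess risk and the empirical excess risk are
$$\Delta(f)=Pf-\inf_{g\in\mathcal F}Pg,\qquad \widehat\Delta_t(f)=P_tf-\inf_{g\in\mathcal F}P_tg.$$
Neither infimum need be attained. An ERM at time $t$ is any $f$ with $\widehat\Delta_t(f)=0$. The Rademacher complexity is
$$\mathfrak R_t=\mathbb E\sup_{f\in\mathcal F}\frac1t\sum_{i=1}^t\xi_if(Z_i),$$
where the $\xi_i$ are independent uniform signs. Throughout, $\delta\in(0,1)$ and
$$L:=\log(e/\delta)\ge1.$$

The standard bound (Bartlett and Mendelson, 2002) says that for each $t$, with probability $1-\delta$, every ERM satisfies
$$\Delta(f)\le C\big(\mathfrak R_t+\sqrt{L/t}\big).\tag{3}$$
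Our aim is to move "for each $t$" inside the probability, changing only the constant.

For measurability, we assume that $\mathcal F$ has a countable subclass such that every $f\in\mathcal F$ is the pointwise limit of a sequence from it. We say that an event has probability at most $p$ if it lies in a measurable event of probability at most $p$. The letters $C,c,C_1,c_0,c_1$ denote positive universal constants.

### 1.2 Contributions and Outline

Our main result, Theorem 4.2, is that (3) holds for all $t$ simultaneously, for every $\mathcal F$ and $P$. Table 1 lists it together with the other upper bounds.

| Setting | Order of the excess risk, for all $t$ | Our result |
|---|---|---|
| Any bounded loss class | $\mathfrak R_t+\sqrt{L/t}$ | Theorem 4.2 |
| VC dimension $d$ | $\sqrt{(d+L)/t}$, which is optimal | Corollary 4.3 |
| VC dimension $d$, best risk $R^*$ | $\sqrt{R^*(d\log(e/R^*)+L)/t}+(d\log(e+t/d)+L)/t$ | Theorem 4.4 |
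| Donsker class | $o(t^{-1/2})$ almost surely | Theorem 4.5 |
| Prior $\pi$, relative to any $\rho$ | $\sqrt{(\mathrm{KL}(\rho\Vert\pi)+L)/t}$ | Theorem 5.1 |

*Table 1: Summary of the upper bounds. The usual union bound over geometric epochs of time ("stitching") gives $L+\log\log t$ in place of $L$. In the fourth row, the LIL for empirical processes gives $O(\sqrt{\log\log t/t})$.*

The closest earlier work is of two kinds. On the time-uniform side, Manole and Ramdas (2023) use the reverse submartingale property of empirical suprema to obtain sequential Rademacher bounds. Chugg et al. (2023) combine reverse submartingales with a mixture over a prior and a change of measure to obtain sequential PAC-Bayes bounds. We use these tools as well. Both papers bound generalization gaps, for which the iterated logarithm is necessary.

On the fixed-time side, Koltchinskii (2006) handles multiple risk minimizers by comparing a predictor with a nearby almost optimal one. He deduces that ERM over a Donsker class has excess risk $o(t^{-1/2})$ in probability. Our second step is his device. Hanneke and Xu (2025) study the corresponding rates in expectation for VC classes. These results do not say whether the failure probabilities at different scales are summable. Our new ingredient, Lemma 3.2, shows that they are, and that their sum is small uniformly over distributions.

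*Outline.* Section 2 collects the tools we need. Section 3 bounds the probability of a late error from one shell and counts the difficult shells. Section 4 derives the results for ERM, and Section 5 treats PAC-Bayes learning. Section 6 shows that the iterated logarithm returns at fast rates.

## 2 Background

*Notation.* We write $\|f\|=(Pf^2)^{1/2}$. For $v>0$, let $M(v)$ be the largest size of a subset of $\mathcal F$ whose pairwise *squared* distances exceed $v$. For $\sigma>0$, put
$$S_t(\sigma)=\sup_{f,g\in\mathcal F:\ \|f-g\|<\sigma}(P-P_t)(f-g),\qquad \omega(t,\sigma)=\mathbb ES_t(\sigma).$$
By dominated convergence, the supremum may be restricted to the countable subclass. Symmetrization gives $\omega(t,\sigma)\le4\mathfrak R_t$ for every $\sigma$.

Let $\mathcal E_t$ be the $\sigma$-algebra generated by the symmetric functions of $Z_1,\dots,Z_t$ together with $Z_{t+1},Z_{t+2},\dots$. An integrable process $(N_t)$ adapted to $(\mathcal E_t)$ is a *reverse submartingale* if $\mathbb E[N_t\mid\mathcal E_{t+1}]\ge N_{t+1}$. Since $\mathbb E[P_tf\mid\mathcal E_{t+1}]=P_{t+1}f$, Jensen's inequality shows that $(S_t(\sigma))$ is a reverse submartingale. So is $(e^{\lambda S_t(\sigma)})$ for every $\lambda\ge0$. For this and the next lemma, see Manole and Ramdas (2023).

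**Lemma 2.1 (Reverse Ville inequality).** *If $(N_t)$ is a nonnegative reverse submartingale, then $\mathbb P(\exists t\ge n:N_t\ge u)\le\mathbb EN_n/u$ for all $n\ge1$ and $u>0$.*

We pair it with a bound of Bousquet (2002), in the form given by Boucheron et al. (2013, Theorem 12.5).

**Lemma 2.2 (Bousquet's inequality).** *Let $\mathcal G$ be a countable class with $Pg=0$, $|g|\le1$ and $Pg^2\le\tau^2$ for all $g\in\mathcal G$. Let $U=\sup_{g\in\mathcal G}\sum_{i\le n}g(Z_i)$. For all $\lambda\ge0$,*
$$\log\mathbb Ee^{\lambda(U-\mathbb EU)}\le(2\mathbb EU+n\tau^2)(e^\lambda-\lambda-1).$$

To relate packings to Rademacher complexity, we use Talagrand's version of Sudakov's inequality for random signs (see Talagrand, 2014).

**Lemma 2.3 (Sudakov minoration).** *If $x_1,\dots,x_m\in[-1,1]^n$ have pairwise Euclidean distances at least $a$, then*
$$\mathbb E\max_{l\le m}\sum_{i\le n}\xi_ix_{l,i}\ge c_1\min\{a\sqrt{\log m},\,a^2\}.$$

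Finally, Section 5 uses the formula of Donsker and Varadhan (1975).

**Lemma 2.4 (Change of measure).** *For a probability measure $\pi$ and a bounded measurable function $\phi$,*
$$\min_\rho\{\mathbb E_\rho\phi+\mathrm{KL}(\rho\Vert\pi)\}=-\log\mathbb E_\pi e^{-\phi}.$$
*The unique minimizer has density $e^{-\phi}/\mathbb E_\pi e^{-\phi}$ with respect to $\pi$.*

## 3 A General Bound on Late Errors

For $k\ge1$, let $\varepsilon_k=2^{-k}$ and define the $k$-th *shell* and *core* by
$$\mathcal A_k=\{f\in\mathcal F:\varepsilon_k<\Delta(f)\le2\varepsilon_k\},\qquad \mathcal C_k=\{g\in\mathcal F:\Delta(g)\le\varepsilon_k/2\}.$$
The shells partition $\{f:\Delta(f)>0\}$. The cores are nonempty and decreasing, and
$$\mathcal A_l\subseteq\mathcal C_k\quad\text{whenever }l\ge k+2.\tag{4}$$
We measure the difficulty of a shell by its distance from its core:
$$s_k=\sup_{f\in\mathcal A_k}\ \inf_{g\in\mathcal C_k}\|f-g\|,\qquad u_k=\max\{s_k^2,\varepsilon_k\}\in(0,1],$$
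with $s_k=0$ if $\mathcal A_k$ is empty. A *late error* of shell $k$ is the event
$$B_k(n)=\big\{\exists t\ge n,\ \exists f\in\mathcal A_k:\ \widehat\Delta_t(f)\le\Delta(f)/4\big\}.$$

**Theorem 3.1 (Late errors of one shell).** *Suppose that $\omega(n,\sigma)\le\varepsilon_k/8$ for some $\sigma>s_k$. Then*
$$\mathbb P(B_k(n))\le\exp\Big(-\frac{n\varepsilon_k^2}{384\,u_k}\Big).$$

*Proof.* Put $a=\varepsilon_k/4$. Suppose $t$ and $f$ witness $B_k(n)$, and choose $g\in\mathcal C_k$ with $\|f-g\|<\sigma$. Then
$$P(f-g)\ge\Delta(f)-\varepsilon_k/2\ge\Delta(f)/2,\qquad P_t(f-g)\le\widehat\Delta_t(f)\le\Delta(f)/4.$$
Hence $S_t(\sigma)\ge\Delta(f)/4\ge a$.

Apply Lemma 2.2 to the functions $\frac12\big(P(f-g)-(f-g)\big)$ with $\|f-g\|<\sigma$. Here $U=nS_n(\sigma)/2$, $\tau^2=\sigma^2/4$ and $\mathbb EU\le na/4$. For $\lambda\in[0,1]$ we have $e^\lambda-\lambda-1\le\lambda^2$. Lemma 2.1, applied to $(e^{\lambda nS_t(\sigma)/2})_{t\ge n}$, therefore gives
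$$\mathbb P(\exists t\ge n:S_t(\sigma)\ge a)\le e^{-\lambda na/2}\,\mathbb Ee^{\lambda U}\le\exp\Big(-\frac{\lambda na}4+\frac{\lambda^2n(2a+\sigma^2)}4\Big).$$
With $\lambda=a/(2(2a+\sigma^2))\le1/4$, the right side equals
$$\exp\Big(-\frac{n\varepsilon_k^2}{256(\sigma^2+\varepsilon_k/2)}\Big).$$
The hypothesis remains true when $\sigma$ decreases. Let $\sigma\downarrow s_k$ and use $s_k^2+\varepsilon_k/2\le3u_k/2$. ∎

To obtain the rate $t^{-1/2}$, we must apply Theorem 3.1 with $n\varepsilon_k^2$ bounded in $k$. The resulting probabilities can then be summable only if $u_k$ is small for most $k$. Group the shells by difficulty:
$$I_j=\{k\ge1:\ 2^{-j-1}<u_k\le2^{-j}\},\qquad j=0,1,2,\dots$$
These sets partition the positive integers. Since $\varepsilon_k\le u_k$, every $k\in I_j$ satisfies $k\ge j$.

**Lemma 3.2 (Difficult shells form a packing).** *If $I_j$ has at least $m\ge1$ elements, then $\mathcal F$ contains $\lceil m/2\rceil$ functions whose pairwise squared distances exceed $2^{-j-1}$. In particular, $|I_j|\le2M(2^{-j-1})$.*

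*Proof.* Take $I\subseteq I_j$ with $|I|=m$. If $k\in I\setminus\{j\}$, then $\varepsilon_k\le2^{-j-1}<u_k$, so $s_k^2=u_k>2^{-j-1}$. We may thus choose $f_k\in\mathcal A_k$ with
$$\|f_k-g\|^2>2^{-j-1}\quad\text{for all }g\in\mathcal C_k.\tag{5}$$
Keep the indices in $I\setminus\{j\}$ of the more frequent parity. There are at least $(m-1)/2$ of them. If $k<l$ are both kept, then $f_l\in\mathcal C_k$ by (4), so (5) separates $f_k$ from $f_l$. Any $g\in\mathcal C_{\max I}$ is also separated from every kept $f_k$. Adding one such $g$ gives at least $(m+1)/2\ge\lceil m/2\rceil$ functions. ∎

We make two remarks. First, the lemma does not say *which* shells are difficult. They may occur at arbitrarily fine scales, and this is why the minimax lower bound holds at every $t$. What the lemma rules out is a single distribution that is difficult at too many scales.

Second, stitching assigns a share of $\delta$ to each epoch in advance. We assign shares to shells according to the numbers $u_k$, which depend on $P$. This is legitimate because the allocation appears only in the analysis.

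## 4 Excess Risk Bounds via Packing

### 4.1 Arbitrary bounded losses

We first record that a large packing forces a large Rademacher complexity. The proof is in Appendix A.1.

**Lemma 4.1.** *Suppose $\mathcal F$ contains $m$ functions whose pairwise squared distances exceed $v$, and that $nv\ge16\log m$. Then $n\mathfrak R_n^2\ge c_0\,v\log m$.*

**Theorem 4.2 (Time-uniform Rademacher bound).** *For every $\mathcal F$, $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\ge1$ and all $f\in\mathcal F$,*
$$\Delta(f)\le\max\bigg\{4\widehat\Delta_t(f),\ C\Big(\mathfrak R_t+\sqrt{\frac{\log(e/\delta)}t}\Big)\bigg\}.$$

*Proof.* Let $r_t=\mathfrak R_t+\sqrt{L/t}$, and fix $K>0$ with $K^2=\max\{1152,\,1536/c_0\}$. Let $n_k$ be the least $t$ with $Kr_t\le\varepsilon_k$, and put $B_k=B_k(n_k)$. If there is no such $t$, put $B_k=\emptyset$.

Suppose the claimed inequality fails for some $t$ and $f$, with $C=2K$. Then $f\in\mathcal A_k$ for some $k$, and $\varepsilon_k\ge\Delta(f)/2>Kr_t$. Thus $t\ge n_k$, and $B_k$ occurs. It therefore suffices to show that $\sum_k\mathbb P(B_k)\le\delta$.

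Fix $k$ such that $n_k$ exists, and suppose $k$ is the $m$-th smallest element of $I_j$. Since $K\ge32$, we have $\omega(n_k,2)\le4\mathfrak R_{n_k}\le\varepsilon_k/8$. Also,
$$n_k\varepsilon_k^2\ge K^2\big(L+n_k\mathfrak R_{n_k}^2\big).\tag{6}$$
Theorem 3.1 and $u_k\le2^{-j}$ give
$$\mathbb P(B_k)\le\exp\Big(-\frac{K^22^j}{384}\big(L+n_k\mathfrak R_{n_k}^2\big)\Big).\tag{7}$$

By Lemma 3.2, there are $\lceil m/2\rceil$ functions with pairwise squared distances above $v=2^{-j-1}$. We have $m\le k$ and $j\le k$, and (6) gives $n_k\ge K^24^k$. Hence
$$n_kv\ge K^22^{k-1}\ge16\log\lceil m/2\rceil.$$
Lemma 4.1 now yields $n_k\mathfrak R_{n_k}^2\ge c_02^{-j-1}\log\lceil m/2\rceil$. Substituting this in (7) and using the choice of $K$,
$$\mathbb P(B_k)\le e^{-3\cdot2^jL}\,\lceil m/2\rceil^{-2}.$$
Distinct $k$ correspond to distinct pairs $(j,m)$. Therefore
$$\sum_k\mathbb P(B_k)\le\frac{\pi^2}3\sum_{j\ge0}e^{-3\cdot2^jL}\le\frac{\pi^2}{3}\cdot\frac{e^{-3L}}{1-e^{-3}}\le\delta.\qquad∎$$

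The theorem assumes nothing about the entropy of $\mathcal F$ or the decay of $\mathfrak R_t$. It covers every algorithm whose optimization error is $O(r_t)$, with arbitrary tie-breaking. Because it holds for all $t$ on one event, it applies at any random sample size, whether or not that size is a stopping time.

### 4.2 VC classes

Let $\mathcal H$ be a class of binary classifiers of VC dimension $d\ge1$, and let $\mathcal F$ consist of the losses $(x,y)\mapsto\mathbf 1\{h(x)\ne y\}$. We write $\Delta(h)$ for the excess risk of $h$. Call a deterministic sequence $(b_t)$ *$\delta$-achievable* if some learner $(\hat h_t)$ satisfies
$$\mathbb P\big(\forall t\ge1:\Delta(\hat h_t)\le b_t\big)\ge1-\delta\quad\text{for every }P.$$

**Corollary 4.3 (Optimal time-uniform agnostic rate).** *The sequence $b_t=C\sqrt{(d+L)/t}$ is $\delta$-achievable, and every ERM achieves it. Conversely, if $\delta<1/64$, every $\delta$-achievable sequence satisfies $b_t\ge c\min\{1,\sqrt{(d+L)/t}\}$ for all $t$.*

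*Proof.* For the upper bound, insert the standard estimate $\mathfrak R_t\le C\sqrt{d/t}$ (Boucheron et al., 2013, Chapter 13) into Theorem 4.2. A time-uniform guarantee holds in particular at each fixed $t$, so the converse is the classical lower bound (Anthony and Bartlett, 1999, Chapter 5). ∎

Equivalently, with probability $1-\delta$, simultaneously for all $\varepsilon>0$, ERM is $\varepsilon$-optimal at every time after $C(d+L)/\varepsilon^2$. This gives a Uniform-PAC guarantee in the sense of Dann et al. (2017), with no $\log\log(1/\varepsilon)$ term.

The same method preserves the improvement that is available when the best risk $R^*=\inf_{f\in\mathcal F}Pf$ is small. The proof is in Appendix A.2.

**Theorem 4.4 (Time-uniform small-loss bound).** *With probability at least $1-\delta$, for all $t\ge1$, every ERM $\hat h_t$ satisfies*
$$\Delta(\hat h_t)\le C\sqrt{\frac{R^*\big(d\log(e/R^*)+L\big)}t}+C\,\frac{d\log(e+t/d)+L}t.$$
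*The first term is read as zero if $R^*=0$.*

Proper learners cannot in general avoid the factor $\log(1/R^*)$, even at a fixed time (Hanneke et al., 2024).

### 4.3 Almost sure rates

For a fixed distribution, the constant in front of $t^{-1/2}$ eventually becomes arbitrarily small. Recall that $\mathcal F$ is *$P$-Donsker* if $\sqrt t(P_t-P)$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight Gaussian process. The VC classes above are Donsker for every $P$.

**Theorem 4.5 (Almost sure rate).** *Let $\mathcal F$ be $P$-Donsker. Almost surely, every sequence $(f_t)$ in $\mathcal F$ with $\sqrt t\,\widehat\Delta_t(f_t)\to0$ satisfies $\sqrt t\,\Delta(f_t)\to0$.*

The proof is in Appendix A.3. In contrast, $\sqrt t\,(P-P_t)f$ is almost surely unbounded for every $f$ of positive variance.

## 5 Excess Risk Bounds via Mixtures

We now replace the packing by a prior. Let $f_\theta(z)\in[0,1]$ be jointly measurable in $(\theta,z)$, and let $\pi$ be a data-free prior on the parameter space. No separability is needed in this section. For a distribution $\rho$ over parameters, write $R(\rho)=\mathbb E_{\theta\sim\rho}Pf_\theta$ and $\widehat R_t(\rho)=\mathbb E_{\theta\sim\rho}P_tf_\theta$. We write $R(\theta)$ and $\widehat R_t(\theta)$ for point masses. Consider an objective of the type introduced by McAllester (1999):
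$$J_t(\rho)=\widehat R_t(\rho)+\sqrt{\frac{8(\mathrm{KL}(\rho\Vert\pi)+L)}t}=\min_{\lambda>0}\Big\{\widehat R_t(\rho)+\frac{\mathrm{KL}(\rho\Vert\pi)+L}\lambda+\frac{2\lambda}t\Big\}.\tag{8}$$

A minimizer exists. Indeed, minimizing first over $\rho$ by Lemma 2.4 leaves a continuous function of $\lambda$ that diverges at $0$ and at $\infty$.

By the LIL, $J_t(\rho)$ is not a time-uniform upper bound on $R(\rho)$, even for $\rho=\pi$. Its minimizer nevertheless obeys the oracle inequality that such a bound would suggest.

**Theorem 5.1 (Time-uniform PAC-Bayes oracle inequality).** *With probability at least $1-\delta$, for all $t\ge1$, every minimizer $\hat\rho_t$ of $J_t$ satisfies*
$$R(\hat\rho_t)\le\inf_\rho\bigg\{R(\rho)+17\sqrt{\frac{\mathrm{KL}(\rho\Vert\pi)+\log(e/\delta)}t}\bigg\}.$$

A parameter that is worse than the comparator by $\mu$ matters only after time of order $1/\mu^2$. The next lemma summarizes its entire trajectory from then on in one subGaussian variable, which we can mix over the prior. The proof is in Appendix A.4.

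**Lemma 5.2.** *Let $X_1,X_2,\dots$ be i.i.d. in $[-1,1]$, with mean $\mu>0$ and running averages $\bar X_t$. Then*
$$W=\sup_{t\ge8/\mu^2}\sqrt t\,\big(\mu/2-\bar X_t\big)_+$$
*satisfies $\mathbb Ee^{W^2/8}\le2$.*

*Proof of Theorem 5.1.* For $k\ge1$, let $\rho_k$ minimize $R$ over $\{\rho:\mathrm{KL}(\rho\Vert\pi)+L\le4^kL\}$. The minimum is attained, because the corresponding densities form a closed, convex, uniformly integrable, and hence weakly compact, subset of $L^1(\pi)$. The $\rho_k$ do not depend on the data.

Let $\mu_k(\theta)=R(\theta)-R(\rho_k)$. If $\mu_k(\theta)>0$, let $W_k(\theta)$ be the variable of Lemma 5.2 for
$$X_i=f_\theta(Z_i)-\mathbb E_{\theta'\sim\rho_k}f_{\theta'}(Z_i).$$
Otherwise let $W_k(\theta)=0$. By Tonelli's theorem, Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\mathbb E_{\theta\sim\pi}\,e^{W_k(\theta)^2/8}\le2^{k+1}/\delta\quad\text{for all }k\ge1.\tag{9}$$
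The rest of the proof is deterministic on this event.

Fix $t$ and a comparator $\rho$ with finite divergence. Let $k\ge1$ be least such that $\mathrm{KL}(\rho\Vert\pi)+L\le4^kL$. Then
$$R(\rho_k)\le R(\rho),\qquad 4^kL\le4\big(\mathrm{KL}(\rho\Vert\pi)+L\big).\tag{10}$$
Put $p=2^k\sqrt{8L/t}$, so that $J_t(\hat\rho_t)\le J_t(\rho_k)\le\widehat R_t(\rho_k)+p$.

For $\hat\rho_t$, the minimum in (8) is attained at
$$\lambda=\sqrt{t(\mathrm{KL}(\hat\rho_t\Vert\pi)+L)/2}\ge\sqrt{t/2}.$$
The pair $(\hat\rho_t,\lambda)$ jointly minimizes the expression in braces in (8). Lemma 2.4 with $\phi=\lambda\widehat R_t$ therefore gives
$$\begin{aligned}\frac{d\hat\rho_t}{d\pi}(\theta)&=\exp\Big(-\lambda\widehat R_t(\theta)+\lambda J_t(\hat\rho_t)-L-\frac{2\lambda^2}t\Big)\\&\le\exp\Big(-\lambda\big(\widehat R_t(\theta)-\widehat R_t(\rho_k)\big)+\lambda p-L-\frac{2\lambda^2}t\Big).\end{aligned}$$

Let $G=\{\theta:\mu_k(\theta)\ge\sqrt{8/t}\}$. On $G$, the definition of $W_k$ gives
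$$\widehat R_t(\theta)-\widehat R_t(\rho_k)\ge\mu_k(\theta)/2-W_k(\theta)/\sqrt t.$$
Since $\lambda w/\sqrt t-2\lambda^2/t\le w^2/8$ for all $w$, (9) implies
$$\mathbb E_{\hat\rho_t}\big[e^{\lambda\mu_k/2}\mathbf 1_G\big]\le e^{\lambda p-L}\,\mathbb E_\pi e^{W_k^2/8}\le2^ke^{\lambda p}.$$
Outside $G$ we have $\mu_k/2\le\sqrt{2/t}\le p$. Thus $\mathbb E_{\hat\rho_t}e^{\lambda\mu_k/2}\le(2^k+1)e^{\lambda p}$, and Jensen's inequality yields
$$R(\hat\rho_t)-R(\rho_k)\le2p+\frac2\lambda\log(2^k+1)\le2p+2^k\sqrt{8/t}\le3p.$$
The claim follows from (10), because $3\sqrt{32}<17$. ∎

## 6 Fast Rates and the Iterated Logarithm

It is natural to ask whether every excess risk bound can be made time-uniform at constant cost. It cannot. Consider Tsybakov's noise condition in the form
$$P\big(h(X)\ne h^*(X)\big)\le3\,\Delta(h)^\beta\quad\text{for all classifiers }h,\tag{11}$$
where $h^*$ is the Bayes classifier and $\beta\in(0,1]$. If $X$ is uniform on $[0,1]$ and $h^*$ is a threshold, ERM over thresholds attains the rate $t^{-1/(2-\beta)}$ at each fixed time (Massart and Nédélec, 2006).

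**Proposition 6.1.** *Fix $\beta\in(0,1]$. Suppose a learner, possibly randomized or improper, satisfies $\mathbb P(\forall t:\Delta(\hat h_t)\le b_t)\ge1/2$ whenever $X$ is uniform on $[0,1]$, $h^*$ is a threshold, and (11) holds. Then*
$$\limsup_{t\to\infty}\ b_t\Big(\frac t{\log\log t}\Big)^{1/(2-\beta)}\ge\frac\beta{16}.$$

The proof, in Appendix A.5, adapts the sequential testing argument of Farrell (1964); see also Duchi and Haque (2024).

Theorem 3.1 explains the difference between the two regimes. A fast rate spends the decay of $u_k$ on reducing the sample size $n_k$. The exponent $n_k\varepsilon_k^2/u_k$ then stays constant, and nothing is left to pay for the union bound.

## 7 Summary

We have shown that the optimal time-uniform rate of agnostic PAC learning equals the fixed-time rate, and that ERM attains it. The Rademacher, small-loss and PAC-Bayes excess risk bounds also hold at all times, with only their constants changed. For ERM, the reason is that the scales at which one distribution is difficult form a packing of the class.

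Two questions remain. Improper learners can remove the factor $\log(1/R^*)$ of Theorem 4.4 at a fixed time (Mathiasen et al., 2026). We do not know whether the leading term of their bound can be made time-uniform at constant cost. We also do not know whether slow rates are time-uniform at constant cost in problems that are learnable without uniform convergence.

## A Omitted Proofs

### A.1 Proof of Lemma 4.1

The case $m=1$ is trivial. For each pair $f,g$ of the given functions, $(f-g)^2$ takes values in $[0,1]$ and has mean above $v$. The multiplicative Chernoff bound gives
$$\mathbb P\big(P_n(f-g)^2\le v/2\big)\le e^{-nv/8}\le m^{-2}.$$
There are at most $m^2/2$ pairs. So with probability at least $1/2$, the $m$ vectors $(f(Z_1),\dots,f(Z_n))$ have pairwise distances at least $a=\sqrt{nv/2}$, and $a\ge\sqrt{\log m}$.

On this event, Lemma 2.3 bounds the conditional expectation of $\sup_f\sum_i\xi_if(Z_i)$, given the data, from below by $c_1a\sqrt{\log m}$. Off this event the conditional expectation is nonnegative. Hence $n\mathfrak R_n\ge\frac{c_1}2a\sqrt{\log m}$, which is the claim with $c_0=c_1^2/8$. ∎

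### A.2 Proof of Theorem 4.4

We use two standard facts, valid for $v\in(0,1]$. The first is the packing bound of Haussler (1995):
$$M(v)\le e(d+1)(2e/v)^d.\tag{12}$$
The second is the local maximal inequality for VC-type classes (Giné and Koltchinskii, 2006), applied to differences of losses:
$$\omega(n,3\sqrt v)\le C_1\bigg(\sqrt{\frac{v\,d\log(e/v)}n}+\frac{d\log(e/v)}n\bigg).\tag{13}$$

Let $D(v)=d\log(e/v)+L$. On $(0,1]$, the function $D(v)$ decreases and $vD(v)$ increases. Put
$$v_k=\max\{R^*,\varepsilon_k\},\qquad n_k=\big\lceil Kv_kD(v_k)/\varepsilon_k^2\big\rceil,\qquad K=\max\{11520,\,(16C_1)^2\}.$$

For $f\in\mathcal A_k$ and $g\in\mathcal C_k$ we have $\|f-g\|^2\le Pf+Pg\le2R^*+\frac52\varepsilon_k$. Hence $u_k\le5v_k$ and $s_k<3\sqrt{v_k}$. By (13) and $\varepsilon_k\le v_k$,
$$\omega(n_k,3\sqrt{v_k})\le C_1\Big(\frac{\varepsilon_k}{\sqrt K}+\frac{\varepsilon_k}K\Big)\le\frac{\varepsilon_k}8.$$

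Considering the cases $u_k\le v_k$ and $u_k>v_k$ separately, the two monotonicity properties give $u_kD(u_k)\le5v_kD(v_k)$. For $k\in I_j$, Theorem 3.1 therefore yields
$$\mathbb P(B_k(n_k))\le\exp\big(-KD(u_k)/1920\big)\le\exp\big(-6D(2^{-j})\big).$$
By Lemma 3.2 and (12),
$$|I_j|\le2e(d+1)(4e\,2^j)^d\le\exp\big(5D(2^{-j})\big).$$
It follows that
$$\sum_k\mathbb P(B_k(n_k))\le\sum_{j\ge0}e^{-D(2^{-j})}\le\sum_{j\ge0}2^{-j}e^{-1-L}\le\delta.$$

Suppose no $B_k(n_k)$ occurs, and let an ERM at time $t$ lie in $\mathcal A_k$. Then $t<n_k$, so $t\varepsilon_k^2<Kv_kD(v_k)$. There are two cases.

- If $v_k=R^*$, then $\varepsilon_k<\sqrt{KR^*D(R^*)/t}$.
- If $v_k=\varepsilon_k$, then $\varepsilon_k<KD(\varepsilon_k)/t$. Either $\varepsilon_k\le d/t$, or $D(\varepsilon_k)\le d\log(et/d)+L$. Both alternatives give $\varepsilon_k\le2K(d\log(e+t/d)+L)/t$.

Since the excess risk is at most $2\varepsilon_k$, the theorem follows. ∎

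### A.3 Proof of Theorem 4.5

A uniformly bounded Donsker class has the following three properties.

1. $\lim_{\sigma\downarrow0}\limsup_n\sqrt n\,\omega(n,\sigma)=0$.
2. $\sup_f|P_tf-Pf|\to0$ almost surely.
3. $M(v)$ is finite for all $v>0$, and $v\log M(v)\to0$ as $v\downarrow0$.

For the first two, see van der Vaart and Wellner (1996, Sections 2.1 and 2.3). The third is Sudakov's theorem for the limiting Gaussian process, whose paths are bounded and uniformly continuous (Ledoux and Talagrand, 1991, Section 3.3). That theorem concerns the standard deviation metric. Passing to $\|\cdot\|$ only requires discretizing the means $Pf\in[0,1]$, which adds $O(\log(1/v))$ to the entropy.

By property 3 and Lemma 3.2, every $I_j$ is finite, so $u_k\to0$. Fix a rational $\eta>0$ and put $n_k=\lceil\eta4^k\rceil$. By property 1 and the monotonicity of $\omega$ in $\sigma$, we have $\sqrt{n_k}\,\omega(n_k,2\sqrt{u_k})\to0$. Hence $\omega(n_k,2\sqrt{u_k})\le\varepsilon_k/8$ for all large $k$.

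For such $k\in I_j$, Theorem 3.1 gives $\mathbb P(B_k(n_k))\le e^{-\eta2^j/384}$. Moreover,
$$\sum_{j\ge0}|I_j|\,e^{-\eta2^j/384}\le\sum_{j\ge0}2M(2^{-j-1})\,e^{-\eta2^j/384}<\infty,$$
because $\log M(2^{-j-1})=o(2^j)$. By the Borel–Cantelli lemma, almost surely there is a $k_0$ such that no $B_k(n_k)$ with $k\ge k_0$ occurs.

Work on the intersection of these events over all rational $\eta>0$ with the event in property 2. Let $(f_t)$ be as in the statement. Property 2 gives $\Delta(f_t)\to0$. So for all large $t$, either $\Delta(f_t)\le4\widehat\Delta_t(f_t)$, or $f_t\in\mathcal A_k$ for some $k\ge k_0$ with $t<n_k$. In the second case $t<\eta4^k$, and so $\Delta(f_t)\le2\varepsilon_k<2\sqrt{\eta/t}$. Therefore $\limsup_t\sqrt t\,\Delta(f_t)\le2\sqrt\eta$ for every rational $\eta>0$. ∎

### A.4 Proof of Lemma 5.2

Apply Lemma 2.1 to $e^{\lambda(\mu-\bar X_t)}$ and bound its mean by Hoeffding's lemma. Optimizing over $\lambda$ gives, for all real $T,x>0$,
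$$\mathbb P(\exists t\ge T:\mu-\bar X_t\ge x)\le e^{-Tx^2/2}.$$
Let $T_j=2^{j+3}/\mu^2$ for $j\ge0$. If $W>w\ge0$, then for some $j$ and some $t\in[T_j,2T_j)$,
$$\mu-\bar X_t\ge\frac\mu2+\frac w{\sqrt{2T_j}}.$$
Consequently,
$$\mathbb P(W>w)\le\sum_{j\ge0}\exp\Big(-\frac{T_j\mu^2}8-\frac{w^2}4\Big)=e^{-w^2/4}\sum_{j\ge0}e^{-2^j}\le e^{-w^2/4}.$$
Integrating the tail, $\mathbb Ee^{W^2/8}\le1+\int_1^\infty y^{-2}\,dy=2$. ∎

### A.5 Proof of Proposition 6.1

Put $\alpha=1/\beta-1\ge0$. For $a\in[0,1]$, let $Q_a$ be the distribution under which $X$ is uniform and
$$Q_a(Y=1\mid X=x)=\tfrac12+\tfrac14\,\mathrm{sign}(x-a)\,x^\alpha.$$
Its Bayes classifier is $h_a=\mathbf 1\{x>a\}$. The excess risk of any classifier $h$ is
$$\Delta_a(h)=\frac12\int_{\{h\ne h_a\}}x^\alpha\,dx.$$
If $\{h\ne h_a\}$ has Lebesgue measure $m$, then $\Delta_a(h)\ge\frac\beta2m^{1/\beta}$. Since $(2/\beta)^\beta\le e^{2/e}<3$, condition (11) holds. The triangle inequality gives
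$$\big|\Delta_0(h)-\tfrac\beta2a^{1/\beta}\big|\le\Delta_a(h).\tag{14}$$

For $b\in[0,1/4]$, the KL divergence between Bernoulli laws with means $\frac12-b$ and $\frac12+b$ equals $2b\log\frac{1+2b}{1-2b}\le16b^2$. Thus
$$\mathrm{KL}(Q_a\Vert Q_0)\le\int_0^ax^{2\alpha}\,dx\le a^{(2-\beta)/\beta}.$$

For $k\ge2$, set
$$a_k=4^{-k\beta},\qquad\gamma_k=\tfrac\beta2\,4^{-k},\qquad t_k=\big\lfloor\tfrac12\,4^{k(2-\beta)}\log k\big\rfloor.$$
Suppose that $b_{t_k}\le\gamma_k/4$ for all $k\ge k_0$. For $k\ge k_0$, consider the disjoint events
$$E_k=\big\{\Delta_0(\hat h_{t_k})>\gamma_k/2\big\}\cap\bigcap_{k_0\le j<k}\big\{\Delta_0(\hat h_{t_j})\le\gamma_j/2\big\}.$$

If the learner's guarantee holds under $Q_{a_k}$, then (14) gives $\Delta_0(\hat h_{t_k})\ge3\gamma_k/4$. It also gives $\Delta_0(\hat h_{t_j})\le\gamma_k+\gamma_j/4\le\gamma_j/2$ for $k_0\le j<k$. So $E_k$ has probability at least $1/2$ under $Q_{a_k}$.

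Let $q_k$ be the probability of $E_k$ under $Q_0$. This event depends only on the first $t_k$ observations and the learner's internal randomness. By the data processing inequality,
$$\tfrac12\log(1/q_k)-\log2\le t_k\,\mathrm{KL}(Q_{a_k}\Vert Q_0)\le\tfrac12\log k.$$
Hence $q_k\ge1/(4k)$, which contradicts $\sum_kq_k\le1$.

Therefore $b_{t_k}>\frac\beta84^{-k}$ for infinitely many $k$. As $k\to\infty$ we have $\log\log t_k\sim\log k$, so
$$4^{-k}\sim\Big(\frac{\log\log t_k}{2t_k}\Big)^{1/(2-\beta)}.$$
The claim follows because $2^{-1/(2-\beta)}\ge1/2$. ∎
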